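\documentclass{article}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{assumptionA}{Assumption A}
\newtheorem*{assumptionM}{Assumption M}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Sharp Convergence Rates for Greedy Conditioning of Gaussian Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ and $Y$ be jointly Gaussian random variables in Banach spaces. Winkle, Steinwart, and Haasdonk showed that a greedy choice of $n$ measurements of $Y$ approximates the conditional covariance of $X$ at the approximation rate of $Y$, provided that a bounded operator $M$ maps $Y$ to $\E(X|Y)$. We give a selection method whose error bound has the normalized $2$-summing norm of $M$ with $n$ vectors in place of $\|M\|$. This quantity never exceeds $\|M\|$ and often decays polynomially. For point evaluations of a continuous process and a target space of cotype $q$, the rate improves from $n^{-\alpha}$ to $n^{-\alpha-2/q}$. The method does not use $M$, and the general form of the bound holds even if no such operator exists. We also prove lower bounds. They determine the optimal factor for every operator on a space of continuous functions, up to absolute constants, and the optimal exponent for every infinite-dimensional target space.
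\end{abstract}

\section{Introduction}

In Gaussian process regression, spatial statistics, and Bayesian inverse problems, one wants to predict a quantity $X$ from a random function $Y$ of which only finitely many linear measurements can be taken. Suppose that $X$ and $Y$ are jointly Gaussian with values in separable Banach spaces $E$ and $F$. For suitable increasing families of measurements, the conditional covariances converge to $\cov(X|Y)$, see \cite{Ste}. The quantitative problem is to find a set $S\subset F'$ of at most $n$ functionals for which
\[
\Delta(S):=\bigl\|\cov\bigl(X\,\big|\,\{f'(Y)\}_{f'\in S}\bigr)-\cov(X|Y)\bigr\|_{E'\to E}
\]
is small.

Winkle, Steinwart, and Haasdonk \cite{WSH} treat this problem under the assumption that $\E(X|Y)=MY$ for a bounded operator $M:F\to E$. By \cite[Theorem 3.7]{WSH}, $\Delta(S)$ is at most $\|M\|^2$ times the corresponding error for $Y$. They control the latter by the theory of the weak $P$-greedy algorithm \cite{BCDDPW,DPW,SH}. If $F_n'$ is the set selected with weakness parameter $\gamma$ and $\|\cov(Y)\|\le1$, the result \cite[Corollary 3.8]{WSH} is
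\begin{equation}\label{eq:old}
\Delta(F_n')\le 2\gamma^{-2}\|M\|^2\min_{1\le m<n}d_m^{\,2(n-m)/n}.
\end{equation}
Here $d_m$ is the Kolmogorov width associated with $Y$. Moreover, $d_n^2=O(n^{-\alpha})$ implies $\Delta(F_n')=O(n^{-\alpha})$.

The approximation of $Y$ itself is now better understood. Neumayer, Pozharska, and Ullrich \cite{NPU} showed that $P$-greedy reaches a constant multiple of $d_m$ with logarithmic oversampling. Neumayer and Ullrich \cite{NU} used $D$-optimal designs to prove a sharp bound in which $d_m$ is multiplied by a factor depending only on the oversampling. Combined with \cite[Theorem 3.7]{WSH}, this gives sets of $2m$ measurements with $\Delta(S)\le C\|M\|^2d_m^2$. To our knowledge, this is the best available bound for general $M$. Its rate is still $n^{-\alpha}$.

Faster rates are known for particular operators on $F=C(T)$. For real-valued $X$, Karvonen and Santin \cite{KS}, building on \cite{LS}, prove entropy bounds for a target-dependent greedy rule that gain a factor $n^{-1}$ in $\Delta$. For the embedding into $L^2$, the same gain follows from the sampling results of \cite{DKU,CDKU}. From there it can be carried over to Hilbert spaces $E$ by the little Grothendieck theorem, and H\"older's inequality gives the gain $n^{-2/q}$ for the embedding into $L^q$.

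In this work we identify the gain for general operators. For arbitrary $E$, $F$, and $M$, and for any norming set of admissible measurements, we construct sets $F_n'$ with
\begin{equation}\label{eq:new}
\Delta(F_n')\le 72\gamma^{-2}\,\tau_n(M)^2\min_{0\le m\le n}\Bigl(\frac{n+1}{n+1-m}\Bigr)^2d_m^2 .
\end{equation}
Here $\sqrt n\,\tau_n(M)$ is the $2$-summing norm of $M$ computed with $n$ vectors. One always has $\tau_n(M)\le\|M\|$. If $F=C(T)$ and $E$ has cotype $q$, then $\tau_n(M)=O(n^{-1/q})$ for every bounded $M$, and the rate becomes $n^{-\alpha-2/q}$. Inequality \eqref{eq:new} is a special case of Theorem \ref{thm:main}, which applies to every jointly Gaussian pair. Theorems \ref{thm:everyM} and \ref{thm:exponent} provide the matching lower bounds.

The gain requires a different algorithm, since no rule that looks at $Y$ alone can achieve it, see Lemma \ref{lem:oblivious}. Our method first chooses weights on the measurements by convex optimization and then performs $n$ greedy steps. We count measurements only and make no claim about running time.

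Several ingredients come from earlier work. Solving a relaxed design problem and rounding the solution is a standard strategy in experimental design \cite{ALSW,LWZ}. The analysis of our greedy steps is a variant of the barrier method of Batson, Spielman, and Srivastava \cite{BSS}, which is applied to kernels in \cite{CDKU}. We also use the determinant argument of Kiefer and Wolfowitz \cite{KW}, which is combined with sparsification in \cite{KPUU}, and classical tools for summing operators \cite{DJT,Pie,TJ}. The main new steps are the bound for the relaxed problem in terms of $\tau_n(M)$ and the lower bound for each individual $M$.

Section \ref{sec:prelim} fixes the notation and describes the algorithm. The results are stated in Section \ref{sec:results}, illustrated in Section \ref{sec:examples}, and proved in Section \ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

All spaces are real, all operators are linear, and $B_E$ is the closed unit ball of $E$. For an element $u$ of a Hilbert space we write $u\otimes u:=\langle\,\cdot\,,u\rangle u$. The letter $T$ denotes a compact metric space. We work in the setting of \cite{WSH}, with an additional set $\cD$ of admissible measurements.

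\begin{assumptionA}
The random variables $X$ and $Y$ are centered and jointly Gaussian, with values in separable Banach spaces $E$ and $F$, and $Z:=\E(X|Y)$. The set $\cD\subseteq B_{F'}$ satisfies $\|y\|=\sup_{f'\in\cD}|f'(y)|$ for all $y\in F$.
\end{assumptionA}

The choice in \cite{WSH} is $\cD=B_{F'}$. For $F=C(T)$ one may also take the point evaluations, which we identify with the points of $T$. The second hypothesis of \cite{WSH} is imposed only where we say so.

\begin{assumptionM}
The operator $M:F\to E$ is bounded and $Z=MY$ almost surely.
\end{assumptionM}

\subsection{Gaussian Hilbert Spaces}

Let $G$ be the closure of $\{f'(Y):f'\in F'\}$ in $L^2$. Then $e'(Z)$ is the orthogonal projection of $e'(X)$ onto $G$ for every $e'\in E'$, see \cite[Theorem 3.3]{Ste}. Define $V_Y:G\to F$ and $V_Z:G\to E$ by $V_Yg:=\E(gY)$ and $V_Zg:=\E(gZ)$, so that
\[
f'(V_Yg)=\langle g,f'(Y)\rangle,\qquad e'(V_Zg)=\langle g,e'(Z)\rangle .
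\]
The operator $V_Y$ is injective and $\cD$ is norming. Hence the $f'(Y)$ with $f'\in\cD$ span a dense subspace of $G$.

For a finite set $S\subset F'$, let $Q_S$ be the orthogonal projection of $G$ onto $\{f'(Y):f'\in S\}^\perp$. Conditioning on $\{f'(Y)\}_{f'\in S}$ is abbreviated by $\E(\,\cdot\,|S)$ and $\cov(\,\cdot\,|S)$. By Pythagoras' theorem, the quadratic form of $\cov(X|S)-\cov(X|Y)$ is $e'\mapsto\|Q_Se'(Z)\|^2$. The norm of a symmetric positive operator $E'\to E$ is the supremum of its quadratic form over $B_{E'}$. Therefore
\begin{equation}\label{eq:Delta}
\Delta(S)=\|V_ZQ_S\|^2,\qquad \|\cov(Y|S)\|=\|V_YQ_S\|^2,\qquad \|\cov(Z-MY)\|=\|V_Z-MV_Y\|^2
\end{equation}
for every bounded $M:F\to E$. In particular, $\Delta(S)$ does not increase when $S$ is enlarged.

The set $\mathcal F:=\{f'(Y):f'\in B_{F'}\}$ is an isometric copy of the set of kernel translates in \cite[Corollary 3.8]{WSH}, and it is compact \cite[Section 5]{WSH}. Its Kolmogorov widths are
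\[
d_m:=\inf_{\dim H\le m}\ \sup_{g\in\mathcal F}\dist(g,H),\qquad m\ge0,
\]
where $H$ runs through the subspaces of $G$. We have $d_0^2=\|\cov(Y)\|$, and $d_m^2\le\|\cov(Y|S)\|$ whenever $|S|\le m$. If $\dim G>m$, then $\mathcal F$ contains a ball of an $(m+1)$-dimensional subspace, so $d_m>0$.

\subsection{Summing Norms}

For a bounded operator $M:F\to E$ between arbitrary Banach spaces and $n\ge1$, set
\[
\tau_n(M):=\sup\Bigl\{\Bigl(\frac1n\sum_{i=1}^n\|My_i\|^2\Bigr)^{1/2}\ :\ y_1,\dots,y_n\in F,\ \sup_{f'\in B_{F'}}\sum_{i=1}^nf'(y_i)^2\le1\Bigr\}.
\]
For $F=C(T)$ and its subspaces, the constraint means that $\sum_iy_i^2\le1$ pointwise. The $2$-summing norm of $M$ is $\pi_2(M):=\sup_n\sqrt n\,\tau_n(M)$. Dropping the smallest summand shows that
\[
\|M\|=\tau_1(M)\ge\tau_2(M)\ge\cdots .
\]
Moreover, $\tau_n(MA)\le\tau_n(M)\|A\|$ for bounded $A$, and $\tau_n(M)=n^{-1/2}\|M\|$ if $E=\R$.

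The space $E$ has cotype $q\in[2,\infty)$ if $(\sum_i\|x_i\|^q)^{1/q}\le C\,\E\|\sum_ir_ix_i\|$ for some $C$ and all finite families $(x_i)$ in $E$, where the $r_i$ are independent random signs. For example, $L^p$ with $1\le p<\infty$ has cotype $\max\{p,2\}$. We write $q_E$ for the infimum of all such $q$, with $q_E:=\infty$ if there is none.

\subsection{The Tilted Greedy Algorithm}\label{sec:algo}

A \emph{design} $\nu$ assigns weights $\nu_i\ge0$ to finitely many $f_i'\in\cD$. Its mass is $|\nu|:=\sum_i\nu_i$. We put
\[
\Sigma_\nu:=\sum_i\nu_i\,f_i'(Y)\otimes f_i'(Y),\qquad \Gamma_\nu:=(I+\Sigma_\nu)^{-1},
\]
and
\[
R(\nu):=\|V_Z\Gamma_\nu^{1/2}\|^2,\qquad D(\nu):=\tr(\Sigma_\nu\Gamma_\nu).
\]
These are the error and the effective dimension of the experiment in which each $f_i'(Y)$ is observed with independent Gaussian noise of variance $1/\nu_i$. Since $R$ is convex and $D$ is concave,
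\[
R^*(z):=\inf_{|\nu|\le z}R(\nu)\qquad\text{and}\qquad D^*(z):=\sup_{|\nu|\le z}D(\nu)
\]
are values of convex optimization problems for each $z\ge0$.

Fix $n\ge1$ and $\gamma\in(0,1)$. If $\dim G\le n$, the algorithm returns a set $F_n'\subseteq\cD$ whose measurements form a basis of $G$, so that $\Delta(F_n')=0$. Otherwise it performs the following two steps.

\medskip\noindent\emph{Design step.} Choose a design $\nu$ with $D(\nu)<n+1$ and
\begin{equation}\label{eq:design}
\frac{R(\nu)}{n+1-D(\nu)}\le\gamma^{-2}\inf\Bigl\{\frac{R^*(z)}{n+1-D^*(z)}\ :\ z\ge0,\ D^*(z)<n+1\Bigr\}.
\end{equation}
This is possible by Lemma \ref{lem:exists}. If $D(\nu)=0$, return $F_n':=\emptyset$.

\medskip\noindent\emph{Greedy step.} For finite $S\subseteq\cD$ and $s\in\R$, let $\Sigma_S:=Q_S\Sigma_\nu Q_S$ and
\[
\Phi(S,s):=\tr\bigl(\Sigma_S(I+s\Sigma_S)^{-1}\bigr)
\]
if $I+s\Sigma_S$ is positive definite. Otherwise let $\Phi(S,s):=\infty$. Start with $S_0:=\emptyset$. For $j=1,\dots,n$, set $S_j:=S_{j-1}\cup\{f'\}$, where $f'$ minimizes
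\[
\Phi\bigl(S_{j-1}\cup\{f'\},\,s_j\bigr),\qquad s_j:=1-\frac{j}{D(\nu)},
\]
over the finite set $\supp\nu$. Return $F_n':=S_n$.

\medskip
To explain the name, tilt the law of $Y-\E(Y|S)$ by a density proportional to $\exp(-\frac s2\sum_i\nu_if_i'(y)^2)$. Then $\Phi(S,s)$ is the $\nu$-weighted sum of the variances of the $f_i'$ under the tilted law. Each iteration thus picks the measurement that reduces an integrated variance the most.

\section{Main Results}\label{sec:results}

From now on, $F_n'\subseteq\cD$ denotes any output of the tilted greedy algorithm with parameters $n$ and $\gamma$. It has at most $n$ elements.

\begin{theorem}\label{thm:main}
Let Assumption A hold. Let $0\le m\le n$ and $\beta:=(n+1)/(n+1-m)$. Then every bounded operator $M:F\to E$ satisfies
\begin{equation}\label{eq:oracle}
\Delta(F_n')\le2\gamma^{-2}\beta\Bigl(\|\cov(Z-MY)\|^{1/2}+6\sqrt\beta\,\tau_n(M)\,d_m\Bigr)^2 .
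\end{equation}
In particular, \eqref{eq:new} holds under Assumption M.
\end{theorem}

Neither $M$ nor $m$ enters the algorithm, so \eqref{eq:oracle} can be optimized over both. This yields rates when Assumption M fails, see Example \ref{ex:derivative}.

Up to an absolute constant, the bound \eqref{eq:new} is never worse than \eqref{eq:old}. Indeed, let $d_0\le1$, $1\le m<n$, and $x:=(n-m)/n$, so that $\beta\le1/x$. If $d_m^x\ge1/\mathrm e$, then $d_0\le\mathrm e\,d_m^x$. Otherwise $\beta d_m\le x^{-1}\mathrm e^{1-1/x}d_m^x\le d_m^x$. Hence the minimum in \eqref{eq:new} is at most $\mathrm e^2$ times the minimum in \eqref{eq:old}.

We turn to polynomial rates. The hypothesis on $d_m$ below follows from the one in \cite[Corollary 3.8]{WSH}.

\begin{corollary}\label{cor:rates}
Let Assumptions A and M hold, and let $C,\alpha>0$ be such that $d_m^2\le Cm^{-\alpha}$ for all $m\ge1$. Then
\[
\Delta(F_n')\le288\cdot2^\alpha\gamma^{-2}C\,\tau_n(M)^2\,n^{-\alpha}.
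\]
If $F=C(T)$ and $E$ has cotype $q$, then
\begin{equation}\label{eq:cotype}
\Delta(F_n')\le K\,2^\alpha\gamma^{-2}C\,\|M\|^2\,n^{-\alpha-2/q},
\end{equation}
where $K$ depends only on $E$, $F$, and $q$. In this case there is also a single sequence in $\cD$ whose first $n$ terms have error $O(n^{-\alpha-2/q})$.
\end{corollary}

The next corollary is the counterpart of \cite[Theorem 3.7]{WSH}. It starts from an arbitrary finite set $U\subset F'$ of measurements. We write $M_U$ for the restriction of $M$ to $F_U:=\bigcap_{f'\in U}\ker f'$.

\begin{corollary}\label{cor:start}
Let Assumptions A and M hold, and let $U\subset F'$ be finite. Put $\tilde Y:=Y-\E(Y|U)$, and let $S\subseteq\cD$ be the output of the algorithm for the pair $(M\tilde Y,\tilde Y)$ with parameters $n$ and $\gamma$. Then
\[
\Delta(U\cup S)\le72\gamma^{-2}\,\tau_n(M_U)^2\,\|\cov(Y|U)\| .
\]
\end{corollary}

For point evaluations this is optimal for each operator separately. Given a bounded $M:C(T)\to E$, the best possible factor for $n$ points is
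\[
\kappa_n(M):=\sup_Y\ \inf_{S\subseteq T,\ |S|\le n}\Delta(S).
\]
Here $Y$ runs through the centered Gaussian random variables in $C(T)$ with $\|\cov(Y)\|\le1$, and $X:=MY$.

\begin{theorem}\label{thm:everyM}
For every separable Banach space $E$, every bounded $M:C(T)\to E$, and every $n\ge1$,
\[
\frac1{72}\,\kappa_{22n}(M)\ \le\ \inf_{U\subseteq T,\ |U|\le21n}\tau_n(M_U)^2\ \le\ 736\,\kappa_n(M).
\]
If none of the measures $M'e'$, $e'\in E'$, has an atom, then
\[
\frac1{736}\,\tau_n(M)^2\le\kappa_n(M)\le72\,\tau_n(M)^2 .
\]
\end{theorem}

Thus, in the absence of atoms, no method of choosing points improves the factor $\tau_n(M)^2$ in \eqref{eq:new} by more than an absolute constant. In general the set $U$ is needed: if $M$ is a point evaluation, then $\kappa_1(M)=0$.

The next theorem concerns the exponent in \eqref{eq:cotype}. It allows arbitrary functionals as measurements.

\begin{theorem}\label{thm:exponent}
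Let $E$ be an infinite-dimensional separable Banach space, $F=C([0,1])$, and $\alpha>0$. There are a centered Gaussian random variable $Y$ in $F$ and a bounded $M:F\to E$ such that, with $X:=MY$, we have for all $n\ge1$
\[
d_n^2\le2^\alpha n^{-\alpha}\qquad\text{and}\qquad\inf_{S\subset F',\ |S|\le n}\Delta(S)\ge\frac{(4n)^{-\alpha-2/q_E}}{2\log_2^4(4n)} .
\]
\end{theorem}

Together with Corollary \ref{cor:rates}, this shows that the supremum of the exponents that can be guaranteed for the target space $E$ is exactly $\alpha+2/q_E$. In particular, the exponent $\alpha$ of \cite{WSH} is optimal for $E$ if and only if $E$ has no finite cotype.

Finally, the gain is out of reach for weak $P$-greedy, for $D$-optimal designs, and for every other selection that does not depend on $X$.

\begin{lemma}\label{lem:oblivious}
Let $Y$ be a centered Gaussian random variable in $F$ with $\dim G=\infty$. Let $U_n\subset F'$ with $|U_n|\le n$, and let $0<\eps_n\to0$. Then there is $M\in F'$ such that $X:=MY$ satisfies $\Delta(U_n)\ge\eps_nd_n^2$ for infinitely many $n$.
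\end{lemma}

If $d_n^2\asymp n^{-\alpha}$, such a selection therefore guarantees no exponent beyond $\alpha$, even for real-valued $X$. For the same $X$, Corollary \ref{cor:rates} gives the exponent $\alpha+1$.

\section{Examples}\label{sec:examples}

We begin with an example from \cite{WSH}, with the error measured in $L^q$.

\begin{example}\label{ex:BM}
Let $\mu$ be a Borel probability measure on $T$, let $2\le q<\infty$, and let $J:C(T)\to L^q(\mu)$ be the canonical map. If $\sum_{i\le n}y_i^2\le1$, then $\sum_i\|Jy_i\|^q\le1$. By H\"older's inequality, $\tau_n(J)\le n^{-1/q}$.

As in \cite[Example 4.1]{WSH}, let $X$ be Brownian motion on $[0,1]$ and let $Y$ be its restriction to $[1/2,1]$, but take $E=L^q([0,1])$. Then $M$ is $J$ composed with an extension operator of norm one. Equidistant points give $d_m^2\le1/(2m)$. Hence
\[
\Delta(F_n')\le288\gamma^{-2}n^{-1-2/q},
\]
whereas \cite[Corollary 3.8]{WSH} gives $O(n^{-1})$. By \eqref{eq:cotype}, the faster rate persists for $X=MY$ with any bounded operator $M$ into $L^q$.
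\end{example}

In the next example Assumption M fails for the same reason as in \cite[Example 4.3]{WSH}.

\begin{example}\label{ex:derivative}
Let $T$ be the circle with its normalized measure, $F=C(T)$, $E=L^q(T)$ with $2\le q<\infty$, and $s>3/2$. With independent standard normal $\xi_k,\zeta_k$, let
\[
Y(t):=\sum_{k\ge1}k^{-s}(\xi_k\cos kt+\zeta_k\sin kt),
\]
and let $X$ be the derivative of $Y$. An operator as in Assumption M would map $\cos kt$ to $-k\sin kt$ for all $k$, so none exists. Truncating the series gives $d_m=O(m^{1/2-s})$.

Let $M_ny$ be the derivative of the de la Vall\'ee Poussin mean of $y$ that has degree at most $2n$ and reproduces degree $n$. By Bernstein's inequality, $M_n$ has norm at most $6n$ on $C(T)$. As an operator into $E$, it therefore satisfies $\tau_n(M_n)\le6n^{1-1/q}$. For $\|g\|\le1$, the function $(V_Z-M_nV_Y)g$ contains only frequencies above $n$. Its $L^2$-norm is $O(n^{1-s})$, and its supremum norm is $O(n^{3/2-s})$ by the Cauchy--Schwarz inequality. Its $L^q$-norm is thus $O(n^{3/2-s-1/q})$. Now \eqref{eq:oracle} with $M=M_n$ and $m=\lceil n/2\rceil$ gives
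\[
\Delta(F_n')=O\bigl(n^{3-2s-2/q}\bigr).
\]
\end{example}

The last example shows that the oversampling factor in \eqref{eq:new} has the right order for all $1\le m\le n$. It concerns the case $X=Y$, for which a sharp bound was obtained in \cite{NU}.

\begin{example}
Let $E=F=\R^{n+1}$ with the maximum norm, and let $\cD$ consist of the coordinate functionals. By the Schur--Horn theorem, there is an orthogonal projection $P$ of rank $m$ whose diagonal entries all equal $m/(n+1)$. Let $X=Y$ have covariance matrix $aP+(I-P)$ with $a>0$. Then $d_m^2\le\max_i(I-P)_{ii}=1/\beta$. The conditional variance of the $i$-th coordinate given all others is $1/(a^{-1}P+I-P)_{ii}$, which tends to $\beta$ as $a\to\infty$. So for large $a$, every $S\subset\cD$ with $|S|\le n$ satisfies $\Delta(S)\ge\frac12\beta^2d_m^2$.
\end{example}

\section{Proofs}\label{sec:proofs}

We first state the three results from Banach space theory on which we rely.

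\begin{theorem}\label{thm:cited}
\leavevmode
\begin{enumerate}
\item[i)] \textup{(Tomczak-Jaegermann \cite{TJ})} Every bounded operator $L$ of rank at most $k$ between Banach spaces satisfies $\pi_2(L)\le2\sqrt k\,\tau_k(L)$.
\item[ii)] \textup{(Maurey, see \cite[Theorem 11.14]{DJT})} Let $E$ have cotype $q\in[2,\infty)$. Then every bounded $M:C(T)\to E$ is $(q,2)$-summing. That is, $(\sum_i\|My_i\|^q)^{1/q}\le K_0\|M\|$ for all finite families with $\sum_iy_i^2\le1$, where $K_0$ does not depend on $M$.
\item[iii)] \textup{(Maurey and Pisier \cite{MP})} If $\dim E=\infty$, then for every $N$ there are $x_1,\dots,x_N\in E$ with $\|c\|_{q_E}\le\|\sum_lc_lx_l\|\le2\|c\|_{q_E}$ for all $c\in\R^N$.
\end{enumerate}
\end{theorem}

Assumption A is in force in the following five lemmas. The first one shows that the algorithm is well defined.

\begin{lemma}\label{lem:exists}
If $\dim G>n$, there is a design $\nu$ with $D(\nu)<n+1$ that satisfies \eqref{eq:design}.
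\end{lemma}

\begin{proof}
If $V_Z=0$, take $\nu=0$. Let $V_Z\neq0$. There is a design $\nu^0$ of mass one such that $\Sigma_{\nu^0}$ has $n+1$ eigenvalues that are at least some $\lambda\in(0,d_0^2]$. Testing with $z\nu^0$ gives $n+1-D^*(z)\le(n+1)/(1+z\lambda)$. Since $\|\Sigma_\nu\|\le|\nu|d_0^2$, we also have $R^*(z)\ge\|V_Z\|^2/(1+zd_0^2)$. Hence the infimum in \eqref{eq:design} is at least $\lambda\|V_Z\|^2/((n+1)d_0^2)>0$. It is finite because $z=0$ is admissible. As $\gamma<1$, it suffices to take a nearly minimizing $z$ and a design with $|\nu|\le z$ for which $R(\nu)$ is close to $R^*(z)$.
\end{proof}

Next we show that the greedy step replaces a noisy experiment by $n$ exact measurements at a controlled loss.

\begin{lemma}\label{lem:greedy}
For every design $\nu$ with $0<D(\nu)<n+1$, the greedy step yields
\[
\Delta(S_n)\le\frac{n+1}{n+1-D(\nu)}\,R(\nu).
\]
\end{lemma}

\begin{proof}
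Write $D:=D(\nu)$ and $s_0:=1$. We prove by induction that
\begin{equation}\label{eq:invariant}
\Phi(S_j,s_j)\le D,\qquad j=0,\dots,n.
\end{equation}
For $j=0$ equality holds. Suppose that \eqref{eq:invariant} holds for $j-1$. Put $S:=S_{j-1}$ and $u_i:=Q_Sf_i'(Y)$ for $f_i'\in\supp\nu$, so that $\Sigma_S=\sum_i\nu_i\,u_i\otimes u_i$. If $\Sigma_S$ has rank at most one, the $u_i$ are parallel. Then $\Sigma_{S\cup\{f_i'\}}=0$ for some $i$, and $\Phi(S_j,s_j)=0$.

Now let $\Sigma_S$ have rank at least two, and let $\lambda_k$ be its positive eigenvalues, counted with multiplicity. The numbers
\[
x_k:=\frac{\lambda_k}{D(1+s_{j-1}\lambda_k)}
\]
are positive and have sum at most one, so $x_k<1$. Hence $1+s_j\lambda_k=(1+s_{j-1}\lambda_k)(1-x_k)>0$, and $K:=(I+s_j\Sigma_S)^{-1}$ is positive definite. The nonzero eigenvalues of $\Sigma_SK$ are $Dy_k$, where $y_k:=x_k/(1-x_k)$.

Fix $i$ with $u_i\ne0$. Let $S':=S\cup\{f_i'\}$, and let $P$ be the orthogonal projection onto $u_i^\perp$. Then $\Sigma_{S'}=P\Sigma_SP$, and $I+s_j\Sigma_{S'}=PK^{-1}P+(I-P)$ is positive definite. The block inversion formula gives
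\[
P(I+s_j\Sigma_{S'})^{-1}P=K-\frac{Ku_i\otimes Ku_i}{\langle Ku_i,u_i\rangle}.
\]
Multiplying by $\Sigma_S$ and taking the trace, we find
\[
\Phi(S',s_j)=D\sum_ky_k-\frac{\langle K\Sigma_SKu_i,u_i\rangle}{\langle Ku_i,u_i\rangle}.
\]
We have $\sum_i\nu_i\langle K\Sigma_SKu_i,u_i\rangle=D^2\sum_ky_k^2$ and $\sum_i\nu_i\langle Ku_i,u_i\rangle=D\sum_ky_k$. So for some $i$ the last quotient is at least the ratio of these two sums, and
\[
\Phi(S_j,s_j)\le D\,\frac{(\sum_ky_k)^2-\sum_ky_k^2}{\sum_ky_k}.
\]
Since $x_k=y_k/(1+y_k)$, the Cauchy--Schwarz inequality gives
\[
\Bigl(\sum_ky_k\Bigr)^2\le\sum_kx_k\cdot\sum_ky_k(1+y_k)\le\sum_ky_k+\sum_ky_k^2 .
\]
This proves \eqref{eq:invariant}.

Let $\lambda:=\|\Sigma_{S_n}\|$. By \eqref{eq:invariant} we have $\lambda\le D(1+s_n\lambda)=D+(D-n)\lambda$, that is, $1+\lambda\le(n+1)/(n+1-D)$. For $g\in\ran Q_{S_n}$ we obtain
\[
\|V_Zg\|^2\le R(\nu)\,\langle(I+\Sigma_\nu)g,g\rangle\le R(\nu)(1+\lambda)\|g\|^2 ,
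\]
and \eqref{eq:Delta} completes the proof.
\end{proof}

It remains to bound the right-hand side of \eqref{eq:design}. Part ii) of the next lemma is a regularized form of the argument in \cite{KW}.

\begin{lemma}\label{lem:KW}
For all $z>0$ and $m\ge0$ we have
\begin{enumerate}
\item[i)] $D^*(z)\le m+zd_m^2$,
\item[ii)] $\inf_{|\nu|=z}\|V_Y\Gamma_\nu^{1/2}\|^2\le D^*(z)/z$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{i)} Let $\dim H\le m$. Compute the trace of $\Sigma_\nu\Gamma_\nu$ in an orthonormal basis adapted to $G=H\oplus H^\perp$. On $H$ use $\Sigma_\nu\Gamma_\nu\le I$, and on $H^\perp$ use $\Sigma_\nu\Gamma_\nu\le\Sigma_\nu$. This gives $D(\nu)\le m+\sum_i\nu_i\dist(f_i'(Y),H)^2$. Now take the infimum over $H$.

\emph{ii)} Let $\eps>0$. Choose $f_1',\dots,f_N'\in\cD$ such that the $g_i:=f_i'(Y)$ form an $\eps$-net of $\{f'(Y):f'\in\cD\}$. Let $\nu$ maximize $\log\det(I+\Sigma_\nu)$ among the designs of mass $z$ on these functionals. The partial derivative with respect to $\nu_i$ is $\langle\Gamma_\nu g_i,g_i\rangle$. The derivative towards each vertex of the simplex is nonpositive, so
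\[
z\langle\Gamma_\nu g_i,g_i\rangle\le\sum_l\nu_l\langle\Gamma_\nu g_l,g_l\rangle=D(\nu),\qquad i=1,\dots,N.
\]
Since $\cD$ is norming and $\Gamma_\nu\le I$, we get
\[
\|V_Y\Gamma_\nu^{1/2}\|=\sup_{f'\in\cD}\|\Gamma_\nu^{1/2}f'(Y)\|\le(D^*(z)/z)^{1/2}+\eps.\qedhere
\]
\end{proof}

The following inequality brings in $\tau_k(M)$. Its point is that the number $N$ of vectors is unrelated to $k$.

\begin{lemma}\label{lem:few}
Let $A:G\to F$ and $M:F\to E$ be bounded, and let $k\ge1$. Then all $h_1,\dots,h_N\in G$ satisfy
\[
\sum_i\|MAh_i\|^2\le9\,\tau_k(M)^2\Bigl(\|A\|^2\sum_i\|h_i\|^2+k\sup_{f'\in\cD}\sum_if'(Ah_i)^2\Bigr).
\]
\end{lemma}

\begin{proof}
We may assume that $H:=\operatorname{span}\{h_1,\dots,h_N\}\ne\{0\}$. On $H$ define
\[
C:=\sum_ih_i\otimes h_i,\qquad\lambda:=\frac1k\sum_i\|h_i\|^2,\qquad B:=(C+\lambda I)^{1/2}.
\]
If $f'\in\cD$ and $a\in H$ represents $f'\circ A$ on $H$, then $\|Ba\|^2=\sum_if'(Ah_i)^2+\lambda\|a\|^2$. As $\cD$ is norming,
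\[
\|AB\|^2\le b^2:=\lambda\|A\|^2+\sup_{f'\in\cD}\sum_if'(Ah_i)^2 .
\]
Hence $L:=MAB:H\to E$ satisfies $\tau_k(L)\le b\,\tau_k(M)$. The vectors $x_i:=B^{-1}h_i$ satisfy $\sum_ix_i\otimes x_i=C(C+\lambda I)^{-1}$, and thus
\begin{equation}\label{eq:xi}
\sum_ix_i\otimes x_i\le I,\qquad\sum_i\|x_i\|^2\le k .
\end{equation}

We now use a selection that is familiar from the theory of Weyl numbers \cite{Pie}. Choose an orthonormal basis $u_1,u_2,\dots$ of $H$ such that each $u_j$ maximizes $\|Lu\|$ among the unit vectors orthogonal to its predecessors. Let $P$ be the orthogonal projection onto the span of the first $\min\{k,\dim H\}$ of them. If $P\ne I$, then $\|L(I-P)\|\le\|Lu_j\|$ for all $j\le k$, and $u_1,\dots,u_k$ are admissible in the definition of $\tau_k(L)$. So in any case $\|L(I-P)\|\le\tau_k(L)$. By \eqref{eq:xi} and Theorem \ref{thm:cited} i),
\[
\Bigl(\sum_i\|Lx_i\|^2\Bigr)^{1/2}\le\pi_2(LP)+\sqrt k\,\|L(I-P)\|\le3\sqrt k\,\tau_k(L)\le3\sqrt k\,b\,\tau_k(M).
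\]
Since $Lx_i=MAh_i$, this is the assertion.
\end{proof}

A separation argument, as in the proof of Pietsch's domination theorem \cite[Chapter 2]{DJT}, turns this inequality into a design.

\begin{lemma}\label{lem:design}
Let $z>0$ and $k\in\mathbb N$ satisfy $D^*(z)<k$. Then every bounded $M:F\to E$ satisfies
\[
R^*(z)^{1/2}\le\|V_Z-MV_Y\|+\rho,\qquad\text{where }\rho:=3\,\tau_k(M)\sqrt{2k/z}.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:KW} ii), there is a design $\nu^1$ of mass $z/2$ such that $A:=V_Y\Gamma_{\nu^1}^{1/2}$ satisfies $\|A\|^2<2k/z$. Choose $\eps>0$ with $\|A\|^2+k\eps\le2k/z$. The functionals $f'\circ A$, $f'\in\cD$, are represented by elements of the compact set $\Gamma_{\nu^1}^{1/2}\mathcal F$. So there is a finite $\cD_0\subseteq\cD$ such that for each $f'\in\cD$ some $f_0'\in\cD_0$ satisfies
\[
f'(Ah)^2\le f_0'(Ah)^2+\eps\|h\|^2\qquad\text{for all }h\in G.
\]
Lemma \ref{lem:few} then shows, for all finite families $(h_i)$ in $G$, that
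\begin{equation}\label{eq:finite}
\sum_i\|MAh_i\|^2\le\rho^2\Bigl(\sum_i\|h_i\|^2+\frac z2\max_{f'\in\cD_0}\sum_if'(Ah_i)^2\Bigr).
\end{equation}
For $h\in G$ define $\psi(h)\in\R^{\cD_0}$ by
\[
\psi(h)_{f'}:=\|MAh\|^2-\rho^2\Bigl(\|h\|^2+\frac z2f'(Ah)^2\Bigr).
\]
The finite sums of such vectors form a convex cone. By \eqref{eq:finite}, this cone does not meet the open positive orthant. Separating the two sets gives a probability vector $p$ on $\cD_0$ with $\langle p,\psi(h)\rangle\le0$ for all $h\in G$.

The design $\nu:=\nu^1+\frac z2p$ has mass $z$. Inserting $h=\Gamma_{\nu^1}^{-1/2}g$, we obtain
\[
\|MV_Yg\|^2\le\rho^2\langle(I+\Sigma_\nu)g,g\rangle\qquad\text{for all }g\in G.
\]
In other words, $\|MV_Y\Gamma_\nu^{1/2}\|\le\rho$. Since $\Gamma_\nu\le I$, it follows that $R(\nu)^{1/2}\le\|V_Z-MV_Y\|+\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume that $\dim G>n$, so $d_m>0$. Put $r:=n+1-m$ and $z:=r/(2d_m^2)$. Lemma \ref{lem:KW} i) gives $D^*(z)\le n+1-r/2$. Let $\nu$ be the design chosen by the algorithm. By Lemma \ref{lem:greedy} and \eqref{eq:design},
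\[
\Delta(F_n')\le\frac{(n+1)R(\nu)}{n+1-D(\nu)}\le2\gamma^{-2}\beta\,R^*(z).
\]
The first inequality also holds if $D(\nu)=0$, because then $\Gamma_\nu=I$ and $\Delta(\emptyset)=R(\nu)$. Now apply Lemma \ref{lem:design} with $k=n+1$. Here $2k/z=4\beta d_m^2$, so $\rho\le6\sqrt\beta\,\tau_n(M)d_m$. In view of \eqref{eq:Delta}, this proves \eqref{eq:oracle}. Under Assumption M we have $\cov(Z-MY)=0$, which gives \eqref{eq:new}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
For $m=\lceil n/2\rceil$ we have $\beta\le2$, and \eqref{eq:new} gives the first bound. Theorem \ref{thm:cited} ii) and H\"older's inequality yield $\tau_n(M)\le K_0\|M\|n^{-1/q}$, and \eqref{eq:cotype} follows. For the last assertion, list the elements of $F_1',F_2',F_4',F_8',\dots$ one after another, filling up the block $F'_{2^j}$ arbitrarily to length $2^j$. The first $n$ terms contain some $F'_{2^j}$ with $2^j>n/4$, and $\Delta$ is monotone.
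\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:start}]
The random variable $\tilde Y$ takes its values in $F_U$ almost surely, and $\cD$ is norming for $F_U$. We have $f'(\tilde Y)=Q_Uf'(Y)$. So the Gaussian Hilbert space of $\tilde Y$ is $\ran Q_U$, and $V_{\tilde Y}$ is the restriction of $V_Y$ to this space. By \eqref{eq:Delta}, the error of $S$ for the pair $(M\tilde Y,\tilde Y)$ equals $\|MV_YQ_{U\cup S}\|^2=\Delta(U\cup S)$. Now apply \eqref{eq:new} to $M_U:F_U\to E$ with $m=0$, and use $\cov(\tilde Y)=\cov(Y|U)$.
\end{proof}

We now prepare the proof of Theorem \ref{thm:everyM}. Fix a bounded $M:C(T)\to E$. A \emph{system of size $k$} consists of Borel functions $w_1,\dots,w_k$ on $T$ and functionals $e_1',\dots,e_k'\in E'$ with
\[
\sum_iw_i^2\le1\ \text{ on }T,\qquad\sum_i\|e_i'\|^2\le1 .
\]
With a system we associate the signed measure $\lambda(B):=\sum_i\int_Bw_i\,\mathrm d(M'e_i')$. We first find a system whose mass survives the removal of any $n$ points. Then we turn it into a Gaussian random variable.

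\begin{lemma}\label{lem:robust}
Let $p:=\sqrt n\,\inf_{|U|\le21n}\tau_n(M_U)>0$. There is a system of size at most $22n$ such that $\lambda(T\setminus S)\ge p/4$ for all $S\subseteq T$ with $|S|\le n$.
\end{lemma}

\begin{proof}
We may assume that no system of size $n$ has this property. For finite $U\subseteq T$, let $v(U)$ be the supremum of $\lambda(U)$ over all systems of any size. Then $v(U)=\pi_2(L_U)$ for the operator
\[
L_U:\ell^\infty(U)\to E'',\qquad(L_Uw)(e'):=\int_Uw\,\mathrm d(M'e'),
\]
whose rank is at most $|U|$.

We claim that for every $U_0\subseteq T$ with $|U_0|\le21n$ there are a set $U\subseteq T\setminus U_0$ with $1\le|U|\le n$ and a system of size $|U|$, with functions vanishing outside $U$, such that
\begin{equation}\label{eq:block}
\lambda(T\setminus S)\ge\frac p{2\sqrt n}\Bigl(\frac13\sqrt{|U|}-\sqrt{|U\cap S|}\Bigr)\qquad\text{for all finite }S\subseteq T.
\end{equation}
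Indeed, $\sqrt n\,\tau_n(M_{U_0})\ge p$. So there is a system of size $n$, with continuous functions vanishing on $U_0$, whose measure $\lambda_0$ satisfies $\lambda_0(T)\ge3p/4$. By our assumption, there is a set $W$ with $|W|\le n$ and $\lambda_0(W)>p/2$. Since $\lambda_0$ vanishes on all subsets of $U_0$, we may take $W$ disjoint from $U_0$.

Let $U$ maximize $v(U)/\sqrt{|U|}$ among the nonempty subsets of $W$, and let $\theta$ be the maximum. Then $\theta\ge p/(2\sqrt n)$. By Theorem \ref{thm:cited} i), there is a system of size $|U|$, with functions vanishing outside $U$, such that $\lambda(U)\ge v(U)/3=\theta\sqrt{|U|}/3$. The choice of $U$ gives
\[
\lambda(U\cap S)\le v(U\cap S)\le\theta\sqrt{|U\cap S|}.
\]
Multiplying the functionals of this system by $p/(2\theta\sqrt n)\le1$ proves \eqref{eq:block}.

We apply the claim repeatedly, each time with $U_0$ the union of the sets found so far. This produces disjoint sets $U_1,\dots,U_J$ whose total size $k$ satisfies $21n\le k\le22n$. Multiply the functionals of the $j$-th system by $\sqrt{|U_j|/k}$ and join all the systems. As the $U_j$ are disjoint, the result is a system of size $k$. For $|S|\le n$, \eqref{eq:block} and the Cauchy--Schwarz inequality give
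\[
\lambda(T\setminus S)\ge\frac p{2\sqrt{nk}}\sum_j\Bigl(\frac{|U_j|}3-\sqrt{|U_j|\,|U_j\cap S|}\Bigr)\ge\frac p2\Bigl(\frac13\sqrt{\frac kn}-1\Bigr)\ge\frac p4 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:noise}
Let $c>0$, and suppose that a system of size $k$ satisfies $\lambda(T\setminus S)\ge c$ for all $S\subseteq T$ with $|S|\le n$. Then $\kappa_n(M)\ge c^2/(2(k+n))$.
\end{lemma}

\begin{proof}
Let $\sigma:=\sum_i|M'e_i'|$, so that $|\lambda|\le\sigma$, and let $\eps>0$. Partition $T$ into finitely many nonempty Borel sets $B_l$ such that every $w_i$ oscillates by at most $\eps$ on each $B_l$, and each $B_l$ is a singleton or satisfies $\sigma(B_l)\le\eps$. To obtain such a partition, split off the finitely many atoms of mass above $\eps/2$. Every point then has a neighborhood of remaining mass at most $\eps$. Pass to a finite subcover and refine it according to the values of the $w_i$.

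Choose $t_l\in B_l$ and compact sets $K_l\subseteq B_l$ with $\sigma(T\setminus\bigcup_lK_l)\le\eps/2$. There are continuous $\varphi_l:T\to[0,1]$ with disjoint supports and $\varphi_l=1$ on $K_l$. They satisfy
\begin{equation}\label{eq:bumps}
\sum_l\int|\varphi_l-\mathbf 1_{B_l}|\,\mathrm d\sigma\le\eps .
\end{equation}
With independent standard normal $\xi_i,\zeta_l$, define
\[
Y:=\frac1{\sqrt2}\sum_l\Bigl(\zeta_l+\sum_{i=1}^k\xi_iw_i(t_l)\Bigr)\varphi_l,\qquad X:=MY.
\]
Then $\|\cov(Y)\|=\sup_t\E\,Y(t)^2\le1$.

Let $S\subseteq T$ with $|S|\le n$. Let $\Lambda$ be the set of all $l$ for which $\varphi_l$ does not vanish identically on $S$. Then $|\Lambda|\le n$. Put
\[
h_i:=\xi_i-\sum_{l\in\Lambda}w_i(t_l)\zeta_l,\qquad y_i:=\sqrt2\,\E(h_iY)=\sum_{l\notin\Lambda}w_i(t_l)\varphi_l .
\]
Since $y_i$ vanishes on $S$, the orthogonal projection of $h_i$ onto $G$ lies in $\ran Q_S$. Moreover, $\sum_i\|h_i\|^2\le k+n$. Hence \eqref{eq:Delta} gives
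\[
\sum_ie_i'(My_i)\le\Bigl(\sum_i\|My_i\|^2\Bigr)^{1/2}\le\bigl(2(k+n)\Delta(S)\bigr)^{1/2}.
\]
On the other hand, let $B:=\bigcup_{l\in\Lambda}B_l$. By \eqref{eq:bumps} and the bound on the oscillations,
\[
\sum_ie_i'(My_i)=\sum_i\int y_i\,\mathrm d(M'e_i')\ge\lambda(T\setminus B)-\eps-\eps\,\sigma(T).
\]
The set $B$ consists of at most $n$ points and a set of $\sigma$-measure at most $n\eps$, so $\lambda(T\setminus B)\ge c-n\eps$. These estimates are uniform in $S$, and the assertion follows as $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:everyM}]
Apply Corollary \ref{cor:start} with the point evaluations as $\cD$, and let $\gamma\to1$. This gives $\kappa_{22n}(M)\le72\,\tau_n(M_U)^2$ for $|U|\le21n$. With $U=\emptyset$ it gives $\kappa_n(M)\le72\,\tau_n(M)^2$. For the lower bound we may assume that the number $p$ in Lemma \ref{lem:robust} is positive. Then Lemmas \ref{lem:robust} and \ref{lem:noise} yield
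\[
\kappa_n(M)\ge\frac{(p/4)^2}{46n}=\frac1{736}\inf_{|U|\le21n}\tau_n(M_U)^2 .
\]

Finally, suppose that the measures $M'e'$ have no atoms, and let $U\ne\emptyset$ be finite. Put $\chi_j:=\min\{1,j\dist(\,\cdot\,,U)\}$. By dominated convergence, $e'(M(\chi_jy))\to e'(My)$ for all $y\in C(T)$ and $e'\in E'$. Hence $\liminf_j\|M(\chi_jy)\|\ge\|My\|$. Multiplication by $\chi_j$ maps into $F_U$ and preserves the constraint $\sum_iy_i^2\le1$. Therefore $\tau_n(M_U)=\tau_n(M)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exponent}]
Write $q:=q_E$. For $j\ge1$ and $1\le l\le2^j$, choose continuous $\varphi_{jl}:[0,1]\to[0,1]$ with pairwise disjoint supports and points $t_{jl}$ with $\varphi_{jl}(t_{jl})=1$. For each $j$, choose vectors $x_{jl}\in E$ as in Theorem \ref{thm:cited} iii) with $N=2^j$. With independent standard normal $\xi_{jl}$, set
\[
Y:=\sum_{j,l}2^{-j\alpha/2}\xi_{jl}\varphi_{jl},\qquad My:=\sum_jj^{-2}2^{-j/q}\sum_ly(t_{jl})x_{jl}.
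\]
Almost surely $\max_l|\xi_{jl}|=O(\sqrt j)$, so the first series converges uniformly. Also $\|M\|\le2\sum_jj^{-2}$. The $\xi_{jl}$ are multiples of the $Y(t_{jl})$ and hence belong to $G$.

To bound $d_n$, let $j$ be maximal with $2^j\le n+2$. Observing $Y$ at the $2^j-2$ points $t_{il}$ with $i<j$ leaves a variance of at most $2^{-j\alpha}$ at every point. Thus $d_n^2\le2^{-j\alpha}\le2^\alpha n^{-\alpha}$.

Now let $S\subset F'$ with $|S|\le n$, and choose $j$ with $2n\le2^j<4n$. The vectors $c\in\R^{2^j}$ with $g_c:=\sum_lc_l\xi_{jl}\in\ran Q_S$ form a subspace of dimension at least $2^{j-1}$. The orthogonal projection onto this subspace therefore has a diagonal entry of at least $1/2$. Normalizing the corresponding column gives a vector $c$ in the subspace with $\|c\|_2=1$ and $\|c\|_q\ge\|c\|_\infty\ge2^{-1/2}$. Consequently,
\[
\Delta(S)\ge\|MV_Yg_c\|^2=j^{-4}2^{-j(\alpha+2/q)}\Bigl\|\sum_lc_lx_{jl}\Bigr\|^2\ge\frac{(4n)^{-\alpha-2/q}}{2\log_2^4(4n)} .\qedhere
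\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:oblivious}]
By the definition of $d_n$, the operator $F'\to G$ given by $f'\mapsto\eps_n^{-1/2}d_n^{-1}Q_{U_n}f'(Y)$ has norm at least $\eps_n^{-1/2}$. By the uniform boundedness principle, these operators are unbounded at some point $M\in F'$. For $X=MY$ we have $\Delta(U_n)=\|Q_{U_n}M(Y)\|^2$, and the assertion follows.
\end{proof}

\end{document}
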